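# A parameter-free Lipschitz reformulation without false Clarke-stationary points for nonsmooth problems with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We rewrite the minimization of a locally Lipschitz function over a closed convex set as the unconstrained minimization of a locally Lipschitz extension. The two problems have the same global and local minima, and every Clarke-stationary point of the extension is Clarke stationary for the original problem. No penalty parameter, Lipschitz constant or regularity assumption is needed, and the objective is evaluated only at feasible points. Besides one evaluation per point, the construction uses a shared list of objective values, whose length may grow arbitrarily slowly as infeasible points approach the feasible set.

Some growth is necessary. On a proper closed convex subset of $\mathbb R^n$, $n\ge2$, with nonempty interior, no deterministic rule using a bounded number of feasible values per point gives such an extension for every objective. The construction also covers nonconvex sets, including every compact Lipschitz domain on which all objectives have such extensions with bounded sublevel sets.

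**Keywords** Nonsmooth constrained optimization · Derivative-free · Exact penalty · Clarke stationarity

## 1 Introduction

We study the problem

$$\min f(x)\quad\text{s.t. } x\in X, \tag{1}$$

where $X\subseteq\mathbb R^n$ is nonempty and closed and $f:X\to\mathbb R$ is locally Lipschitz. Our main interest is in convex $X$. The objective is known only through its values at feasible points, and the goal is to find a Clarke-stationary point [2, 4].

Derivative-free methods for (1) usually treat the constraints by an extreme barrier [1] or by an exact penalty [7]. The barrier destroys continuity. The penalty needs infeasible evaluations, and a coefficient beyond an unknown threshold.

Galvan, Sciandrone and Lucidi [8] avoid both drawbacks for convex $X$ by minimizing

$$f(\pi(x))+\|x-\pi(x)\|, \tag{2}$$

where $\pi$ is the Euclidean projection; see also Norkin [12]. They prove that (2) is locally Lipschitz and has the same global and local minima as (1). Norkin [13] extends the result on minima to nonconvex sets and lower semicontinuous objectives, and also treats the radial projection towards an interior point. Kimiaei and Neumaier [9] build a solver for linear constraints on a radial version and prove exactness results for minimizers. Complexity bounds for specific constrained methods, in terms of Goldstein stationarity, form a separate line of work [3, 6].

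General nonsmooth solvers only guarantee stationarity, so it matters whether a reformulation creates false stationary points. To our knowledge, the only published result excluding them for parameter-free reformulations with general Lipschitz objectives is [8, Proposition 4], which is also the result quoted in [13]. It requires an assumption on $\pi$ that fails at every boundary point of a convex set with nonempty interior (Remark 1).

In this work we give a reformulation that needs no such assumption, and we determine its price.

1. For every closed convex set we construct a parameter-free, locally Lipschitz reformulation with the same minima as (1) and no false Clarke-stationary points (Theorem 1 and Corollary 1). If $X$ has nonempty interior, its value at distance $t>0$ from $X$ uses at most $1+N(t)$ values of $f$. Here $N$ is any prescribed nonincreasing integer-valued function with $N(t)\to\infty$ as $t\downarrow0$, and the extra values are shared by all points. One value suffices if Lipschitz continuity is slightly relaxed (Theorem 2).
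2. For $n\ge2$ and a convex set $X\neq\mathbb R^n$ with nonempty interior, one of these two concessions is unavoidable (Theorem 3 and Corollary 2). This applies to all deterministic extensions of $f$ computed from feasible values, even adaptively chosen ones.
3. The construction applies to every closed set with an inward vector field (Definition 4). Among compact Lipschitz domains, these are exactly the sets on which every objective has a locally Lipschitz exact reformulation in the sense of Definition 3 (Theorem 4).

By *parameter-free* we mean that no choice has to be matched to $f$: every admissible choice works for every objective. As in [8], we count only evaluations of $f$, and we regard geometric operations on $X$ as exact and free.

Section 2 collects the definitions and Sect. 3 presents the reformulation. Its equivalence with (1) is proved in Sect. 4, and the two converse results in Sect. 5. Section 6 concludes.

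## 2 Preliminary background

We write $B(x,r)$ for the closed Euclidean ball, $d_X$ for the distance to $X$, and $\pi(x)$ for a point of $X$ nearest to $x$. Since $X$ is closed, $f$ is Lipschitz on every bounded subset of $X$. The notions of stationarity are those of [2, 8].

**Definition 1** (Unconstrained stationarity) A point $\bar x$ is Clarke stationary for $F:\mathbb R^n\to\mathbb R$ if

$$F^\circ(\bar x;d):=\limsup_{y\to\bar x,\ \alpha\downarrow0}\frac{F(y+\alpha d)-F(y)}{\alpha}\ge0\qquad\forall d\in\mathbb R^n .$$

We allow infinite values when $F$ is not locally Lipschitz. When it is, $F^\circ(x;d)$ is finite, sublinear in $d$ and upper semicontinuous in $(x,d)$ [4, Proposition 2.1.1].

**Definition 2** (Constrained stationarity) A vector $d$ is hyper-tangent to $X$ at $\bar x\in X$, written $d\in T^H_X(\bar x)$, if for some $\epsilon>0$

$$y+\alpha w\in X\qquad\forall y\in X\cap B(\bar x,\epsilon),\ w\in B(d,\epsilon),\ \alpha\in[0,\epsilon]. \tag{3}$$

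The point $\bar x$ is Clarke stationary for (1) if

$$f_X^\circ(\bar x;d):=\limsup_{y\to\bar x,\ y\in X,\ \alpha\downarrow0}\frac{f(y+\alpha d)-f(y)}{\alpha}\ge0\qquad\forall d\in T_X^H(\bar x).$$

The set $T_X^H(\bar x)$ is an open cone, on which $f_X^\circ(\bar x;\cdot)$ is positively homogeneous and Lipschitz.

If $X$ is convex with empty interior, Definition 2 holds vacuously at every feasible point. For such sets we use the stronger condition obtained by applying the definition inside the affine hull of $X$.

*Remark 1* Assumption 1 of [8] asks that

$$\limsup_{y\to\bar x,\ \alpha\downarrow0}\left\|\frac{\pi(y+\alpha d)-\pi(y)}{\alpha}-d\right\|=0\qquad\forall \bar x\in X,\ d\in T_X^H(\bar x).$$

Let $X$ be convex with nonempty interior, and let $\nu$ be a unit outer normal at $\bar x\in\partial X$. Hyper-tangent vectors $d$ exist (Example 1), and (3) gives $\nu^Td\le-\epsilon$. For $y=\bar x-\alpha d$ we have $\nu^T(\pi(y+\alpha d)-\pi(y))=\nu^T(\bar x-\pi(y))\ge0$. The norm above is then at least $\epsilon$, so the assumption fails at $\bar x$.

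The properties we want from a reformulation are the following.

**Definition 3** (Exact reformulation) A continuous function $F:\mathbb R^n\to\mathbb R$ is an exact reformulation of (1) if:

- **(E1)** $F=f$ on $X$;
- **(E2)** $F$ has the same global minimizers and the same local minimizers as (1);
- **(E3)** every Clarke-stationary point of $F$ lies in $X$ and is Clarke stationary for (1);
- **(E4)** the sublevel sets of $F$ are bounded whenever those of $f$ in $X$ are bounded.

## 3 The new formulation

We change both terms of (2). The projection is replaced by a retraction along a flow, and the distance by a penalty whose slope is determined by values of $f$.

**Definition 4** (Inward field) Let $v:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz with $\|v\|\le1$, and let $\phi_s$ be the flow of $\dot x=v(x)$. We call $v$ an inward field for $X$ if $v(x)\in T_X^H(x)$ for all $x\in X$ and every forward trajectory meets $X$.

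Given an inward field, set

$$\delta(x)=\min\{s\ge0:\phi_s(x)\in X\},\qquad R(x)=\phi_{\delta(x)}(x).$$

On $X$ we have $\delta(x)=0$ and $R(x)=x$. At every point,

$$d_X(x)\le\|x-R(x)\|\le\delta(x). \tag{4}$$

*Example 1* Suppose that, for some $c$ and $\rho>0$, the set $X$ contains every segment joining a point of $B(c,\rho)$ to a point of $X$. This holds for every convex set with nonempty interior, and for many nonconvex star-shaped sets. Take

$$v(x)=\frac{c-x}{\max\{\rho,\|c-x\|\}}.$$

The vector $d=c-\bar x$ satisfies (3) with $\epsilon=\min\{1,\rho/2\}$, because $y+\alpha w=(1-\alpha)y+\alpha(y+w)$ and $y+w\in B(c,\rho)$. Outside $B(c,\rho)$, trajectories move towards $c$ at unit speed. Hence $v$ is an inward field.

Here $R(x)$ is the first feasible point on the segment from $x$ to $c$, and $\delta(x)=\|x-R(x)\|$. This is the radial projection used in [9, 13]. For a polyhedron $\{x: a_i^Tx\le b_i\}$ with $b>0$ and $c=0$, it is $R(x)=x/\max\{1,\max_i a_i^Tx/b_i\}$.

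We propose to replace (1) by

$$\min_{x\in\mathbb R^n}\ F(x)=f(R(x))+\delta(x)+\Psi(R(x),\delta(x)), \tag{5}$$

with $\Psi$ defined as follows. Fix a dense sequence $(p_k)_{k\ge1}$ in $X$ and a nonincreasing function $N:(0,\infty)\to\{0,1,2,\dots\}$ with $N(t)\to\infty$ as $t\downarrow0$. Put

$$\tau_k=\min\bigl\{1,\ \sup\{t>0:N(t)\ge k\}\bigr\}>0.$$

For $j\ge0$ and $k\geq 1$, let $a_{jk}$ be the least integer $a\ge1$ such that $f$ is $a$-Lipschitz on the finite set $\{p_1,\dots,p_k\}\cap B(0,j+2)$. For $t\ge0$ and $u\in X$ define

$$\psi_j(t)=\max\Bigl\{t,\ \sup_{k\ge1}\min\{a_{jk}t,\tau_k\}\Bigr\},\qquad \Psi(u,t)=\sum_{j\ge0}\chi_j(u)\,\psi_j(t). \tag{6}$$

The weights $\chi_j(u)=\max\{0,1-|\,\|u\|-j\,|\}$ form a locally finite partition of unity. They are needed only because $f$ may fail to be globally Lipschitz.

Estimating a Lipschitz constant from sampled values is a classical device of global optimization [14]. The purpose of (6) is to place all the successive estimates inside one fixed function. The $k$-th estimate has an effect only for $t<\tau_k$, and integer rounding makes the estimates eventually constant. The solver therefore never sees its objective change.

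We also consider the simpler choice

$$\Psi(u,t)=\omega(t), \tag{7}$$

where $\omega:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. An example is $\omega(t)=t\log(1+1/t)$. Penalties with infinite slope at the boundary are known to preserve local minima without a threshold on the coefficient; see [15].

## 4 Equivalence with the constrained problem

Up to Corollary 1, we assume that $X$ has an inward field and that $F$ is given by (5), with either (6) or (7). We begin with continuity properties, then treat minima, and finally stationary points.

Suppose that the trajectories from $y$ and $y'$ stay, up to time $t$, in a set where $v$ is $\ell$-Lipschitz. Gronwall's inequality then gives

$$\|\phi_t(y')-\phi_t(y)-(y'-y)\|\le(e^{\ell t}-1)\|y'-y\|. \tag{8}$$

Since $\|v\|\le1$, one constant $\ell$ works for all $y,y',t$ in given bounded sets.

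**Lemma 1** *The maps $\delta$ and $R$ are locally Lipschitz.*

*Proof* Fix $x_0$, let $u_0=R(x_0)$, and take $\epsilon$ from (3) for the vector $v(u_0)$ at $u_0$. We claim that, for small $\eta>0$,

$$\delta(z)\le\frac2\epsilon\|z-u\|\qquad\forall z\in B(u_0,\eta),\ u\in X\cap B(u_0,\eta).$$

Indeed, suppose $z\neq u$, let $s=2\|z-u\|/\epsilon$, and let $\bar v$ be the average of $v$ along the trajectory from $z$ over $[0,s]$. For small $\eta\le\epsilon$ we have $s\le\epsilon$ and $\|\bar v-v(u_0)\|\le\epsilon/2$. By (3),

$$\phi_s(z)=u+s\Bigl(\bar v+\frac{z-u}{s}\Bigr)\in X,$$

which proves the claim.

For every $s\ge 0$ we have $\delta(x')\le s+\delta(\phi_s(x'))$. Taking $s=\delta(x)$ and using the claim, we obtain

$$\delta(x')\le\delta(x)+\frac2\epsilon\,\|\phi_{\delta(x)}(x')-\phi_{\delta(x)}(x)\|, \tag{9}$$

provided that both points in the norm lie in $B(u_0,\eta)$.

With $x=x_0$, inequality (9) shows that $\delta$ is upper semicontinuous at $x_0$. It is lower semicontinuous because $X$ is closed and the flow is continuous. Hence the proviso holds for all $x,x'$ near $x_0$. Now (8) and (9) show that $\delta$ is Lipschitz near $x_0$. So is $R$, since $(s,x)\mapsto\phi_s(x)$ is locally Lipschitz. □

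**Lemma 2** *The function $\Psi$ is continuous on $X\times[0,\infty)$, locally Lipschitz where $t>0$, nondecreasing in $t$, and zero for $t=0$. With the choice (6), it is locally Lipschitz on all of $X\times[0,\infty)$.*

*Moreover, let $\bar x\in X$ and $U=X\cap B(\bar x,1/4)$, and let $L$ be the least Lipschitz constant of $f$ on $U$. There are $\kappa\ge0$ and $\bar t>0$ such that*

$$\Psi(u',t')-\Psi(u,t)\le-L(t-t')+\kappa\, t\,\|u'-u\|\qquad\forall u,u'\in U,\ 0\le t'\le t\le\bar t. \tag{10}$$

*Proof* For (7), the first assertions are standard properties of concave functions. The one-sided derivatives of $\omega$ tend to $+\infty$ at $0$, so (10) holds with $\kappa=0$.

Consider (6). For fixed $j$, the integers $a_{jk}$ are nondecreasing in $k$ and bounded. They attain a maximum $\Lambda_j$ at some index $k_j$. By density, $f$ is $\Lambda_j$-Lipschitz on $\{x\in X:\|x\|<j+2\}$.

The function $\psi_j$ is a supremum of nondecreasing $\Lambda_j$-Lipschitz functions that vanish at $0$, so it has the same three properties. This proves the first assertions. The term with $k=k_j$ also shows that

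$$\psi_j(t)=\Lambda_jt\qquad\text{for }0\le t\le\tau_{k_j}/\Lambda_j .$$

Only finitely many $\chi_j$ are nonzero somewhere on $U$. For each of them, $U\subseteq\{\|x\|<j+2\}$, and hence $\Lambda_j\ge L$. Thus there is $\bar t>0$ such that $\Psi(u,t)=m(u)t$ on $U\times[0,\bar t]$, where $m=\sum_j\Lambda_j\chi_j$ is Lipschitz and at least $L$ on $U$. Inequality (10) follows from

$$m(u')t'-m(u)t=-m(u)(t-t')+(m(u')-m(u))t'. \qquad\square$$

It follows that $F$ is continuous, equals $f$ on $X$, and is locally Lipschitz outside $X$. With (6), it is locally Lipschitz on $\mathbb R^n$. We next exclude infeasible points, by adapting [8, Lemmas 2 and 3].

**Lemma 3** *If $x\notin X$, then $F^\circ(x;v(x))\le-1$. In particular, $x$ is neither Clarke stationary nor a local minimizer of $F$.*

*Proof* For $y$ near $x$ and small $\alpha>0$ we have $R(\phi_\alpha(y))=R(y)$ and $\delta(\phi_\alpha(y))=\delta(y)-\alpha$. Since $\Psi$ is nondecreasing in $t$, we get $F(\phi_\alpha(y))\le F(y)-\alpha$. Furthermore, $\phi_\alpha(y)=y+\alpha v(x)+o(\alpha)$ as $(y,\alpha)\to(x,0)$. The result follows because $F$ is Lipschitz near $x$. □

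**Proposition 1** *The function $F$ satisfies (E2) and (E4).*

*Proof* We have $F(x)\ge f(R(x))+\delta(x)$, and $R$ is a continuous retraction onto $X$. So every global or local minimizer of (1) is, respectively, a global or local minimizer of $F$. Conversely, such a minimizer of $F$ is feasible by Lemma 3, and $F=f$ on $X$. This proves (E2).

If the sublevel sets of $f$ are bounded, then $f$ has a minimum value $f_*$. The inequality $F(x)\le a$ implies $f(R(x))\le a$ and, by (4), $\|x-R(x)\|\le a-f_*$. This proves (E4). □

We now turn to feasible points. The next identity takes the place of Assumption 1 in [8]. The idea is that, when an infeasible point moves in a hyper-tangent direction, its retraction follows the same motion to first order, up to a displacement along the flow. The decrease of the penalty pays for this displacement.

**Proposition 2** *For every $\bar x\in X$ and $d\in T_X^H(\bar x)$,*

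$$F^\circ(\bar x;d)=f_X^\circ(\bar x;d).$$

*Proof* Restricting the upper limit in Definition 1 to feasible $y$ gives "$\ge$". For the converse, take $L$ and $\kappa$ from Lemma 2, let $y\to\bar x$ and $\alpha\downarrow0$, and put

$$y'=y+\alpha d,\quad t=\delta(y),\quad t'=\delta(y'),\quad u=R(y),\quad u'=R(y'),\quad z=\phi_t(y').$$

By Lemma 1, $t,t'\to0$, the points $u,u',z$ tend to $\bar x$, and $\|u'-u\|=O(\alpha)$. By (8),

$$z=u+\alpha w,\qquad\|w-d\|\le(e^{\ell t}-1)\|d\|\to0.$$

Since $u\in X$, condition (3) shows that eventually $z\in X$ and $u+\alpha d\in X$. From $z\in X$ we get $t'\le t$ and $z=\phi_{t-t'}(u')$. Therefore $\|z-u'\|\le t-t'$, and

$$f(u')\le f(z)+L(t-t').$$

Combining this with (10) and $t'\le t$, we find

$$\begin{aligned}F(y')-F(y)&=f(u')-f(u)+(t'-t)+\Psi(u',t')-\Psi(u,t)\\&\le f(z)-f(u)+\kappa t\|u'-u\|\\&\le f(u+\alpha d)-f(u)+L\alpha\|w-d\|+\kappa t\|u'-u\|.\end{aligned}$$

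The last two terms are $o(\alpha)$. Divide by $\alpha$ and take the upper limit, recalling that $u\to\bar x$ within $X$. □

These facts give the main result.

**Theorem 1** *Let $X$ be a nonempty closed set with an inward field, for instance a closed convex set with nonempty interior. Fix the field, $(p_k)$ and $N$ as in Sect. 3. Then, for every locally Lipschitz $f:X\to\mathbb R$, the function $F$ defined by (5) and (6) is a locally Lipschitz exact reformulation of (1).*

*For $x\in X$, the value $F(x)$ is $f(x)$. For $x\notin X$, it is computed from $f(R(x))$ and the values $f(p_k)$ with $k\le N(d_X(x))$.*

*Proof* Local Lipschitz continuity and (E1) follow from Lemmas 1 and 2. Proposition 1 gives (E2) and (E4). Lemma 3 and Proposition 2 give (E3).

Let $x\notin X$ and $t=\delta(x)$. Terms with $\tau_k\le t$ do not affect the maximum in (6). If $\tau_k>t$, then $k\le N(t)$ by the definition of $\tau_k$ and the monotonicity of $N$. Finally, $N(t)\le N(d_X(x))$ by (4). □

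The values $f(p_k)$ can be stored. Thus $m$ evaluations of $F$, at points that are feasible or at distance at least $t_0$ from $X$, cost at most $m+N(t_0)$ evaluations of $f$ in total.

**Theorem 2** *Let $X$ be as in Theorem 1. For every locally Lipschitz $f:X\to\mathbb R$, the function $F$ defined by (5) and (7) is an exact reformulation of (1), computed from one value of $f$ per point. On each bounded set it satisfies $|F(x)-F(y)|\le C\,\omega(\|x-y\|)$ for some constant $C$.*

*Proof* Exactness follows as in Theorem 1. By concavity and monotonicity, $|\omega(a)-\omega(b)|\le\omega(|a-b|)$ and $\omega(\lambda s)\le\lambda\omega(s)$ for $\lambda\ge1$. Also, $s/\omega(s)$ is bounded on bounded subsets of $(0,\infty)$. Together with Lemma 1, these facts give the estimate. □

Sets with empty interior are handled inside their affine hull.

**Corollary 1** *Let $X$ be any nonempty closed convex set, and let $P$ be the orthogonal projection onto its affine hull $V$. Let $F^V$ be the function of Theorem 1, constructed in $V$. Then*

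$$F(x)=F^V(Px)+\|x-Px\|$$

*is a locally Lipschitz exact reformulation of (1), with constrained stationarity taken in $V$. Evaluating $F(x)$ costs the same as evaluating $F^V(Px)$.*

*Proof* The set $X$ has nonempty interior in $V$, so Example 1 applies there. If $x\notin V$, then $F^\circ(x;Px-x)=-\|x-Px\|<0$. If $x\in V$ and $d$ is parallel to $V$, then $F^\circ(x;d)=(F^V)^\circ(x;d)$. This gives (E3). Property (E1) and local Lipschitz continuity are immediate. Properties (E2) and (E4) follow as in Proposition 1, with $P$ in place of $R$. □

*Remark 2* Like [8, Proposition 4], property (E3) is a one-way implication. The converse holds at every point $\bar x\in X$ where $f(y)\ge f(\bar x)-o(\|y-\bar x\|)$ for $y\in X$. Indeed, $F\ge f\circ R$ and Lemma 1 give the same inequality for $F$ on $\mathbb R^n$, so $\bar x$ is Clarke stationary for $F$.

## 5 Sharpness of the results

We now show that neither the growth allowed in Theorems 1 and 2 nor, for compact Lipschitz domains, the inward field can be dispensed with.

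### 5.1 The number of evaluations

A *scheme* on $X$ is any rule assigning a function $F_f:\mathbb R^n\to\mathbb R$ to each locally Lipschitz $f:X\to\mathbb R$. Its *cost* $q(f,x)$ is the least cardinality of a finite set $S\subseteq X$ such that

$$g=f\ \text{on }S\quad\Longrightarrow\quad F_g(x)=F_f(x)$$

for all locally Lipschitz $g$. We set $q(f,x)=\infty$ if there is no such set.

A deterministic procedure that computes $F_f(x)$ from feasible values of $f$, chosen adaptively or not, makes at least $q(f,x)$ evaluations. We assume nothing about how $F_f$ depends on $f$.

The proof below uses the resisting-oracle principle [11]. Lower bounds for a different black-box transformation, smoothing, were obtained in [10].

**Theorem 3** *Let $n\ge2$, let $X$ be closed, and consider a scheme satisfying (E1) and (E3) for every locally Lipschitz objective. Let $f$ be locally Lipschitz, and let $\bar x\in\partial X$ be a point that is not Clarke stationary for (1). Then*

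$$\lim_{x\to\bar x,\ x\notin X}\ \max\left\{q(f,x),\ \frac{F_f(x)-f(\pi(x))}{d_X(x)}\right\}=\infty. \tag{11}$$

*Proof* Suppose not. Then there are an integer $K\geq 0$, a number $M\ge0$ and infeasible points $x_k\to\bar x$ with the following properties. The value $F_f(x_k)$ is determined by a set $S_k\subseteq X$ of at most $K$ points, and

$$F_f(x_k)\le f(u_k)+Mt_k,\qquad\text{where } u_k=\pi(x_k),\ t_k=d_X(x_k). \tag{12}$$

We construct an objective $g$ for which (E3) fails at $\bar x$. We shall use twice the inequality

$$\|w-d\|\le2\|w-\lambda d\|\qquad\text{for unit vectors }w,d\text{ and }\lambda\ge0, \tag{13}$$

which follows from $|1-\lambda|\le\|w-\lambda d\|$.

*Step 1: a region that is not sampled.* The vectors $d\in T_X^H(\bar x)$ with $f_X^\circ(\bar x;d)<0$ form a nonempty open cone. Since $n\ge2$, it contains distinct unit vectors $d_0,\dots,d_{K+1}$. Choose $\epsilon$ so that (3) holds for all of them. Set $C=2/\epsilon$ and fix

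$$0<r<\tfrac14\min_{i\ne j}\|d_i-d_j\|,$$

so that $r<1/2$. Define points, segments and compact sets by

$$e_{jk}=x_k+Ct_kd_j,\qquad I_{jk}=[x_k,e_{jk}],\qquad Z_{jk}=\{z\in X:\operatorname{dist}(z,I_{jk})\le rt_k\}.$$

For large $k$, condition (3) gives $B(u_k+Ct_kd_j,2t_k)\subseteq X$. After discarding finitely many $k$, we therefore have

$$B(e_{jk},t_k)\subseteq X. \tag{14}$$

If $z\in Z_{jk}$, then $\|z-x_k\|\ge t_k$. By (13), the unit vector $(z-x_k)/\|z-x_k\|$ is within $2r$ of $d_j$. Hence, for fixed $k$, the sets $Z_{jk}$ are pairwise disjoint, and at most one contains $\bar x$. After passing to a subsequence and relabelling the directions, we may assume that $\bar x\notin Z_{jk}$ for all $k$ and all $1\le j\le K+1$.

These compact sets avoid $\bar x$ and shrink to $\bar x$ as $k\to\infty$. Along a further subsequence they are thus pairwise disjoint over all pairs $(j,k)$ with $j\ge1$.

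Each $S_k$ misses one of the $K+1$ disjoint sets $\bigcup_lZ_{jl}$, so one index $j$ is missed for infinitely many $k$. Keep only these $k$, and write $d,e_k,I_k,Z_k$ for the objects with this index $j$. Then

$$S_k\cap Z_l=\emptyset\qquad\text{for all }k,l.$$

*Step 2: the new objective.* Let $L$ be a Lipschitz constant of $f$ near $\bar x$, and put

$$h_k(z)=\max\{0,\,rt_k-\operatorname{dist}(z,I_k)\},\qquad h=\sup_kh_k,$$

$$g=f+Ah,\qquad A=\frac{2L(C+1)+2M+4CL}{r}.$$

The function $h$ is $1$-Lipschitz. It equals $h_k$ on $Z_k$ and vanishes on $X\setminus\bigcup_kZ_k$. So $g=f$ on every $S_k$, and

$$F_g(x_k)=F_f(x_k). \tag{15}$$

Consider a segment contained in $X$ and traversed in the direction $d$. At its points $z$ with $d^T(z-x_k)\le0$, we have $\operatorname{dist}(z,I_k)=\|z-x_k\|\ge t_k$, and so $h_k(z)=0$. On the part where $d^T(z-x_k)\ge0$, the distance to $I_k$ is nondecreasing. Thus every $h_k$, and hence $h$, is nonincreasing along the segment. By (3),

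$$g_X^\circ(\bar x;d)\le f_X^\circ(\bar x;d)<0.$$

So $\bar x$ is not Clarke stationary for $g$ on $X$.

*Step 3: $\bar x$ is Clarke stationary for $F_g$.* Let $w$ be a unit vector and let $k$ be large.

Suppose first that $\|w-d\|\le r/(2C)$, and set $z_k=x_k+Ct_kw$. Then $\|z_k-e_k\|\le rt_k/2$, so $z_k\in X$ by (14) and $h(z_k)\ge rt_k/2$. Also, $\|z_k-u_k\|\le(C+1)t_k$. From (E1), (12) and (15),

$$F_g(x_k+Ct_kw)-F_g(x_k)\ge t_k\Bigl(\frac{Ar}2-L(C+1)-M\Bigr)\ge0.$$

Suppose now that $\|w-d\|>r/(2C)$, and set $y_k=e_k-rt_kw$. By (14), both $y_k$ and $e_k$ belong to $Z_k$. Since $I_k\subseteq\{e_k-\mu d:\mu\ge0\}$, inequality (13) gives

$$h(e_k)-h(y_k)=\operatorname{dist}(y_k,I_k)\ge rt_k\cdot\frac r{4C}.$$

By (E1),

$$F_g(y_k+rt_kw)-F_g(y_k)=g(e_k)-g(y_k)\ge rt_k\Bigl(\frac{Ar}{4C}-L\Bigr)\ge0.$$

In both cases $F_g^\circ(\bar x;w)\ge0$. Together with Step 2, this contradicts (E3) for $g$. □

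**Corollary 2** *Let $n\ge2$, and let $X\ne\mathbb R^n$ be a closed set with an inward field, for instance a closed convex set with nonempty interior. Suppose that a scheme gives, for every locally Lipschitz objective, a locally Lipschitz function satisfying (E1) and (E3). Then for every $\bar x\in\partial X$ there is a linear objective $f$ such that $q(f,x)\to\infty$ as $x\to\bar x$ from outside $X$.*

*Proof* The vector $d=v(\bar x)$ is nonzero, since otherwise (3) would make $\bar x$ an interior point. For $f(x)=-d^Tx$, the point $\bar x$ is not Clarke stationary. The quotient in (11) is bounded near $\bar x$, because $F_f$ is locally Lipschitz and $F_f(\pi(x))=f(\pi(x))$. Apply Theorem 3. □

In particular, on these sets no other retraction, fixed coefficient or bounded number of additional feasible samples can make (2) both locally Lipschitz and exact for all objectives.

No rate of divergence can be added to (11). In Theorem 1 the quotient is locally bounded, and the cost grows as slowly as we wish. In Theorem 2 the cost is one and the quotient is $O(\omega(t)/t)$, with $t=d_X(x)$. This also grows as slowly as we wish: take $\omega(t)=\sum_k\min\{t,s_k\}$ with $s_k>0$ decreasing sufficiently fast.

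### 5.2 The class of feasible sets

We call a closed set $X$ a *Lipschitz domain* if $T_X^H(x)\ne\emptyset$ for all $x\in X$. The next proof uses the distance to the complement, a standard defining function for such sets [5].

**Theorem 4** *For a nonempty compact Lipschitz domain $X$, the following are equivalent:*

*(a) $X$ has an inward field;*

*(b) every Lipschitz $f:X\to\mathbb R$ has a locally Lipschitz exact reformulation.*

*Proof* Theorem 1 shows that (a) implies (b). Assume (b), and let $F$ be a locally Lipschitz exact reformulation for

$$f(x)=-\operatorname{dist}(x,\mathbb R^n\setminus X).$$

This objective vanishes on $\partial X$ and is negative in the interior.

Let $\bar x\in\partial X$, and take $d$ and $\epsilon$ satisfying (3). For $y\in X$ near $\bar x$, the ball $B(y,-f(y))$ lies in $X\cap B(\bar x,\epsilon)$. Hence $B(y+\alpha d,-f(y)+\epsilon\alpha)\subseteq X$ for $0\le\alpha\le\epsilon$, and so $f_X^\circ(\bar x;d)\le-\epsilon$. By (E3), $F$ has no Clarke-stationary point in the closed set $Y=\mathbb R^n\setminus\operatorname{int}X$.

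For each $x\in Y$, choose a unit vector $d_x$ with $F^\circ(x;d_x)<0$. The open sets $\{y:F^\circ(y;d_x)<0\}$, together with $\operatorname{int}X$, cover $\mathbb R^n$. Combine the vectors $d_x$, and the zero vector on $\operatorname{int}X$, by a subordinate smooth partition of unity. By sublinearity, we obtain a smooth field $v$ with $\|v\|\le1$ and

$$F^\circ(x;v(x))<0\qquad\forall x\in Y.$$

Suppose that the forward trajectory from some $x$ never meets $X$. Along it, the derivative of $F$ is almost everywhere at most $F^\circ(\cdot\,;v(\cdot))$. The trajectory therefore stays in $Y\cap\{F\le F(x)\}$, which is compact by (E4). By upper semicontinuity, $F^\circ(\cdot\,;v(\cdot))$ has a negative maximum on this set. Then $F$ tends to $-\infty$ along a trajectory in a compact set, which is impossible.

It remains to show that $v(\bar x)\in T_X^H(\bar x)$ for $\bar x\in\partial X$, since every vector is hyper-tangent at an interior point. As $F$ is locally Lipschitz and $F^\circ(\bar x;v(\bar x))<0$, there is $\epsilon>0$ with

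$$F(y+\alpha w)\le F(y)\qquad\forall y\in B(\bar x,2\epsilon),\ w\in B(v(\bar x),\epsilon),\ \alpha\in[0,\epsilon].$$

If such a point $y$ is interior to $X$, then $F<0$ on the segment $[y,y+\epsilon w]$. The segment cannot meet $\partial X$, so it lies in $X$. Every point of $X$ is a limit of interior points, because it has a hyper-tangent vector. Since $X$ is closed, (3) follows with $d=v(\bar x)$. □

Condition (b) places no restriction on how the reformulation is obtained, and it allows complete knowledge of $f$. On compact Lipschitz domains, such knowledge therefore covers no feasible set beyond those treated by the parameter-free formula (5).

## 6 Conclusion

Every locally Lipschitz problem over a closed convex set has a parameter-free, locally Lipschitz unconstrained reformulation with the same minima and no false Clarke-stationary points. Its evaluation overhead can grow arbitrarily slowly. For proper convex sets with nonempty interior in dimension at least two, this overhead cannot stay bounded for deterministic extensions built from feasible values.

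The guarantees concern exact stationarity. A slower choice of $N$ shrinks the region in which the penalty has reached its final slope, and we make no claim about numerical performance. Two questions remain open: how to choose $N$ and $(p_k)$ for a finite accuracy, and whether the lower bound persists when $f$ may also be evaluated at infeasible points.

## References

1. Audet, C., Dennis, J.E.: Mesh adaptive direct search algorithms for constrained optimization. *SIAM J. Optim.* **17**(1), 188–217 (2006)
2. Audet, C., Hare, W.: *Derivative-Free and Blackbox Optimization*. Springer, Cham (2017)
3. Buzaglo, G., Kornowski, G.: Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787 (2026)
4. Clarke, F.H.: *Optimization and Nonsmooth Analysis*. SIAM, Philadelphia (1990)
5. Cornet, B., Czarnecki, M.-O.: Smooth representations of epi-Lipschitzian subsets of $\mathbb R^n$. *Nonlinear Anal.* **37**, 139–160 (1999)
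6. Ding, Y., Yuan, Y.: Deterministic oracle complexity for Goldstein stationarity in nonsmooth nonconvex optimization with constraints. arXiv:2611.06739 (2026)
7. Fasano, G., Liuzzi, G., Lucidi, S., Rinaldi, F.: A linesearch-based derivative-free approach for nonsmooth constrained optimization. *SIAM J. Optim.* **24**(3), 959–992 (2014)
8. Galvan, G., Sciandrone, M., Lucidi, S.: A parameter-free unconstrained reformulation for nonsmooth problems with convex constraints. *Comput. Optim. Appl.* **80**, 33–53 (2021)
9. Kimiaei, M., Neumaier, A.: A feasible point method for derivative-free linearly constrained optimization. arXiv:2611.28891 (2026)
10. Kornowski, G., Shamir, O.: Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763 (2021)
11. Nemirovsky, A.S., Yudin, D.B.: *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York (1983)
12. Norkin, V.: A stochastic smoothing method for nonsmooth global optimization. *Cybern. Comput. Technol.* (1), 5–14 (2020)
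13. Norkin, V.: The exact projective penalty method for constrained optimization. arXiv:2312.02094 (2023)
14. Strongin, R.G., Sergeyev, Y.D.: *Global Optimization with Non-Convex Constraints*. Kluwer, Dordrecht (2000)
15. Wu, Z.Y., Bai, F.S., Yang, X.Q., Zhang, L.S.: An exact lower order penalty function and its smoothing in nonlinear programming. *Optimization* **53**(1), 51–68 (2004)
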